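# Asymptotically Sharp Jensen Margins for Output-Feedback Safe Control with Non-Concave Barriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the Jensen margin in a stochastic control barrier condition can be reduced by evaluating the barrier at $N$ points instead of one. The setting is that of Zhao, Cai and Yin: a linear Gaussian system, a Kalman predictor, and a barrier that is bounded above, has bounded Hessian, and need not be concave. We prove that any margin valid for all such barriers is at least an explicit water-filling function of $N$ and of the covariance $\Sigma$ of the Kalman correction. A rule with nonnegative weights attains this bound within a factor $1+O(\sqrt{\ln(er)/r})$, uniformly in $N$, where $r=\operatorname{tr}\Sigma/\|\Sigma\|$. For isotropic $\Sigma$ of rank $p$, the bound is the Jensen margin divided by $2N^{2/p}-1$. For any smaller nonnegative margin, we construct one system and one barrier on which the closed-loop safety guarantee fails for every minimum-intervention filter whose $N$ nodes are chosen before the input, even at random.

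## I. Introduction

Control barrier functions (CBFs) turn a safety requirement into a constraint on the current input [2]. For discrete-time stochastic systems, the natural constraint concerns the expected value of the barrier after one step. Martingale inequalities then bound the probability of leaving the safe set over a finite horizon [3], [4].

Since this expectation is rarely explicit, Cosner et al. [4] replace it, for concave barriers, by the value at the mean minus a Jensen margin. Later work uses exponential transforms of affine and quadratic barriers [5], or includes state estimation in the martingale analysis [6]. Building on an estimate-based construction of Clark [7], Zhao, Cai and Yin [1] carry the Jensen approach to output feedback and remove the concavity assumption. Their margin is $\frac{\lambda}{2}\operatorname{tr}\Sigma$, where $\lambda$ bounds the Hessian and $\Sigma$ is the covariance of the Kalman correction.

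However, this margin is charged at every step, and it rests on a single evaluation of the barrier. One could use sigma points, quantization nodes or random samples instead. In this paper, we bound from both sides the least margin attainable with $N$ evaluations. The bounds agree within an absolute constant for all $N$ and $\Sigma$, and their ratio tends to one as the effective rank of $\Sigma$ grows.

The closest earlier results concern numerical integration of functions with Lipschitz gradient. Hinrichs, Novak, Ullrich and Woźniakowski [8] prove a curse of dimensionality on cubes and on convex bodies of small radius, without identifying its exponential rate. For an isotropic Gaussian of large dimension $p$, the centroidal rules of Pagès [9] have worst-case error about $\frac\lambda2\operatorname{tr}\Sigma\,N^{-2/p}$. An inequality of Bołbotowski and Bouchitté [10], combined with Shannon's bound [11], shows that no rule with nonnegative weights has less than half this error. These results leave the cost of halving the Jensen margin undetermined, between a few evaluations and $2^{p/2+o(p)}$. We show that it is $(3/2)^{p/2+o(p)}$.

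Our contributions, all for the barrier class of [1], are the following.

- First, we prove a lower bound on the margin for every $N$ and $\Sigma$. It covers signed weights, and also deterministic adaptive procedures that use derivatives.
- Second, we prove that rules with nonnegative weights attain this bound asymptotically as the effective rank grows. They improve on all centroidal rules by an exponential factor in $N$ in the isotropic case.
- Finally, we show that the lower bound is necessary in closed loop for minimum-intervention filters that choose their nodes before the input. With a smaller margin, the true exit probability can be arbitrarily close to one while the certified bound stays away from one.

Section II states the problem. Section III proves the results. Section IV compares them with standard rules, and Section V concludes.

## II. Preliminaries

### A. System Model

Consider the system
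$$x_{k+1}=A_kx_k+B_ku_k+w_k,\qquad y_k=C_kx_k+v_k, \tag{1}$$
with $x_k\in\mathbb R^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random vector.

**Assumption 1.** The vectors $x_0\sim\mathcal N(\hat x_0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$ are independent, and $R_k\succ0$.

Let $\mathcal F_k$ be generated by $y_0,\dots,y_{k-1}$ and by any independent random numbers drawn by the controller up to time $k$. As in the filter of [1], the input $u_k$ is $\mathcal F_k$-measurable. The Kalman predictor $\hat x_k=\mathbb E[x_k\mid\mathcal F_k]$, with gain $K_k$ and error covariance $P_k$, obeys
$$\hat x_{k+1}=A_k\hat x_k+B_ku_k+\xi_k,\qquad \xi_k=K_k(y_k-C_k\hat x_k). \tag{2}$$
The correction $\xi_k$ is independent of $\mathcal F_k$ and has law $\mathcal N(0,\Sigma_k)$, where
$$\Sigma_k=K_k(C_kP_kC_k^\top+R_k)K_k^\top .$$

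Fix $\lambda>0$. Let $\mathcal H_\lambda$ be the class of $C^2$ functions $h:\mathbb R^n\to\mathbb R$ that are bounded above and satisfy $\|\nabla^2h\|\le\lambda$ everywhere. The exit probability over a horizon $T$ is
$$P_e=\mathbb P\Big[\min_{0\le k\le T}h(x_k)<0\Big].$$

### B. Expectation-Based Barrier Conditions

For a barrier $h\le M$ that has a zero, put
$$h_\gamma=\sup\{h(x):\operatorname{dist}(x,h^{-1}(0))\le\gamma\},\qquad \hat h=h-h_\gamma,\qquad \hat M=M-h_\gamma .$$
Call the parameters $(T,M,\gamma,\sigma,\alpha,\delta)$ *admissible* if $\hat M>0$, $\hat h(\hat x_0)\ge0$, $0<\alpha<1$, and
$$\beta:=(1-\alpha)\hat M-\delta\ge0,\qquad \mathbb P\Big[\max_{k\le T}|x_k-\hat x_k|>\gamma\Big]\le\sigma .$$

**Lemma 1** ([1, Lemma 1 and Proposition 3], after [3], [4], [7]). *Suppose the parameters are admissible and*
$$\mathbb E[\hat h(\hat x_{k+1})\mid\mathcal F_k]\ge\alpha\hat h(\hat x_k)+\delta\qquad(k<T). \tag{3}$$
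*Then $P_e\le\mathcal B$, where, with $\nu=1-\hat h(\hat x_0)/\hat M$,*
$$\mathcal B=\sigma+\begin{cases}1-(1-\nu)(1-\beta/\hat M)^T,&\delta\ge0,\\ \nu\alpha^T+(\beta/\hat M)\sum_{i<T}\alpha^i,&\delta<0.\end{cases}$$

In both cases,
$$\mathcal B\le\sigma+\nu+T\beta/\hat M. \tag{4}$$

**Definition 1 ($N$-point rule).** An $N$-point rule for $\Sigma$ consists of nodes $z_1,\dots,z_N$ in the range of $\Sigma$ and real weights $\omega_j$ with sum one. A number $m$ is a *valid margin* for the rule if, for $\xi\sim\mathcal N(0,\Sigma)$,
$$\mathbb E\,h(\bar x+\xi)\ge\sum_j\omega_jh(\bar x+z_j)-m\qquad\text{for all }h\in\mathcal H_\lambda,\ \bar x\in\mathbb R^n. \tag{5}$$

Given a rule, a margin $m_k$ and a nominal input $\hat u_k$ at time $k$, the safety filter is
$$u_k\in\arg\min_u|u-\hat u_k|\quad\text{s.t.}\quad\sum_j\omega_j\hat h(A_k\hat x_k+B_ku+z_j)-m_k\ge\alpha\hat h(\hat x_k)+\delta. \tag{6}$$
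The constraint of [1] is the case $N=1$, $z_1=0$, $m_k=\frac\lambda2\operatorname{tr}\Sigma_k$. Its tuning constant $c_J'$ is $m_k+\delta$. With $c_J'$ fixed, any reduction of the margin lowers $\beta$ by the same amount.

**Problem 1 (Least margin).** Determine the infimum $m_N(\Sigma)$ of valid margins over all $N$-point rules. Decide also whether the guarantee $P_e\le\mathcal B$ can survive with a substantially smaller margin.

## III. Main Results

We first prove the lower bound, then construct matching rules, and finally return to the closed loop.

Let $\Sigma\ne0$ have positive eigenvalues $s_1\ge\dots\ge s_p$. We identify its range with $\mathbb R^p$, so that $\xi$ becomes $X\sim\mathcal N(0,\operatorname{diag}(s_i))$. Define
$$d(t)=\frac1{2e^{2t}-1},\qquad D_\Sigma(t)=\min\Big\{\sum_{i=1}^ps_i\,d(t_i):\ t_i\ge0,\ \sum_it_i\le t\Big\}. \tag{7}$$
Put $r=\operatorname{tr}\Sigma/s_1$ and $\psi(\kappa)=\sqrt{\ln(e\kappa)/\kappa}$. On $[1,\infty)$, the function $\psi$ is decreasing and satisfies $\kappa^{-1/2}\le\psi(\kappa)\le1$.

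Both bounds use the same functional. For a square-integrable $Y$ with $\bar Y=\mathbb E[Y\mid X]$, set
$$\mathcal J(Y)=\mathbb E|X-\bar Y|^2+\tfrac12\mathbb E|Y-\bar Y|^2=\tfrac12\mathbb E|X-\bar Y|^2+\tfrac12\mathbb E|X-Y|^2. \tag{8}$$
This is the mean squared error with its variance part halved.

### A. Lower Bound on the Margin

The first lemma adapts the Gaussian rate-distortion converse to $\mathcal J$.

**Lemma 2.** *If $Y$ takes at most $N$ values, then $\mathcal J(Y)\ge D_\Sigma(\ln N)$.*

*Proof.* Let $t_i=I(X_i;Y)$ be the mutual information. We use two standard facts [11, Ch. 10]. Since the $X_i$ are independent, $\sum_it_i\le I(X;Y)\le\ln N$. Also, $\mathbb E(X_i-f(Y))^2\ge s_ie^{-2t_i}$ for every function $f$.

Fix $i$, put $\rho=1-e^{-2t_i}$, and write $\mathbb E X_iY_i=as_i$. Optimizing the second fact over multiples of $Y_i$ gives $a^2s_i\le\rho\,\mathbb EY_i^2$. Since $\mathbb E X_i(X_i-\bar Y_i)=(1-a)s_i$, Cauchy–Schwarz gives $\mathbb E(X_i-\bar Y_i)^2\ge(1-a)^2s_i$.

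If $\rho=0$, then $a=0$, and coordinate $i$ contributes at least $s_i=s_id(0)$ to (8). Otherwise it contributes at least
$$\frac{s_i}2\Big[(1-a)^2+1-2a+\frac{a^2}\rho\Big]=s_i\Big[1-2a+\frac{1+\rho}{2\rho}a^2\Big]\ge s_i\frac{1-\rho}{1+\rho}=s_id(t_i).$$
Summing over $i$ proves the claim. ∎

Next we build a function that given nodes cannot detect. The function $g_F$ below is the $C^{1,1}$ extension of zero data given by the formula of Azagra, Le Gruyer and Mudarra [12]; such extensions go back to Wells [13]. We verify the properties we need.

**Lemma 3.** *Let $S\subset\mathbb R^p$ have at most $N$ points, and let $0<\eta<1$. There is a smooth, compactly supported $g\ge0$ that vanishes near $S$ and satisfies*
$$\|\nabla^2g\|\le1,\qquad \mathbb E\,g(X)\ge\tfrac12(1-\eta)D_\Sigma(\ln N).$$

*Proof.* We may assume $S\neq\emptyset$. For a nonempty set $F$, define
$$g_F(x)=\inf_Y\Big\{\tfrac12|x-\mathbb EY|^2+\tfrac14\mathbb E|Y-\mathbb EY|^2\Big\},$$
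where $Y$ ranges over random vectors with finitely many values, all in $F$. Then $0\le g_F\le\frac12\operatorname{dist}(\cdot,F)^2$. The function $g_F-\frac12|x|^2$ is an infimum of affine functions, so it is concave. Moreover,
$$g_F(x)+\tfrac12|x|^2=\inf_Y\Big\{\big|x-\tfrac12\mathbb EY\big|^2+\tfrac14\mathbb E|Y|^2\Big\}. \tag{9}$$
The attainable pairs $(\mathbb EY,\mathbb E|Y|^2)$ form a convex set, so (9) is convex in $x$. Hence every mollification of $g_F$ has Hessian between $-I$ and $I$.

For $F=S$, the infimum is over a compact simplex of laws, and a minimizer can be chosen measurably in $x$. Use it as the conditional law of $Y$ given $X=x$. Lemma 2 yields
$$\mathbb E\,g_S(X)=\tfrac12\mathcal J(Y)\ge\tfrac12D_\Sigma(\ln N). \tag{10}$$

It remains to smooth and truncate. Let
$$F_\epsilon=\{y:\operatorname{dist}(y,S)\le\epsilon\}\cup\{y:|y|\ge1/\epsilon\},$$
and let $g^\epsilon$ be a mollification of $g_{F_\epsilon}$ with radius $\epsilon/2$. This function is nonnegative, compactly supported, and zero near $S$.

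Fix $x$. There is $x_\epsilon$ within $\epsilon/2$ of $x$ with $g^\epsilon(x)\ge g_{F_\epsilon}(x_\epsilon)$. Let $Y_\epsilon$ attain the latter infimum within $\epsilon$. By (9), $\mathbb E|Y_\epsilon|^2$ stays bounded as $\epsilon\to0$. Let $Y'_\epsilon$ be a point of $S$ nearest to $Y_\epsilon$. Once $1/\epsilon\ge\max_{z\in S}|z|$, treating the two parts of $F_\epsilon$ separately gives
$$\mathbb E|Y'_\epsilon-Y_\epsilon|\le\epsilon+2\epsilon\,\mathbb E|Y_\epsilon|^2,\qquad \mathbb E|Y'_\epsilon|^2\le\mathbb E|Y_\epsilon|^2+2\epsilon\max_{z\in S}|z|.$$
Inserting $Y'_\epsilon$ in (9) shows that $g_S(x)\le\liminf_{\epsilon\to0}g^\epsilon(x)$. By Fatou's lemma and (10), $g=g^\epsilon$ works for small $\epsilon$. ∎

The usual adversary argument of information-based complexity, used also in [8], now gives the following.

**Proposition 1.** *Fix $\bar x$. Suppose a deterministic procedure queries $h$ at no more than $N$ adaptively chosen points of $\mathbb R^n$, receiving the value and all existing derivatives. Suppose it returns a number $\mathcal A(h)\le\mathbb E h(\bar x+\xi)$ for every $h\in\mathcal H_\lambda$. Then*
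$$\mathcal A(0)\le-\tfrac\lambda2D_\Sigma(\ln N),\qquad \sup_{h\in\mathcal H_\lambda}\big[\mathbb E h(\bar x+\xi)-\mathcal A(h)\big]\ge\lambda D_\Sigma(\ln N).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the range of $\Sigma$. Run the procedure on $h=0$, and let $S$ consist of the points $\Pi(x-\bar x)$ for the queried $x$. Take $g$ from Lemma 3 and put $h_\pm(x)=\pm\lambda g(\Pi(x-\bar x))$. Both functions lie in $\mathcal H_\lambda$ and vanish near every query, so they produce the same run. Therefore
$$\mathcal A(h_+)=\mathcal A(0)=\mathcal A(h_-)\le-\lambda\mathbb Eg(X).$$
The gap at $h_+$ is thus at least $2\lambda\mathbb Eg(X)$. Let $\eta\to0$. ∎

### B. Construction of Near-Optimal Rules

A *random quantizer of size $N_0$* is a square-integrable vector $Y=q_\Theta(X)$, where $\Theta$ is independent of $X$ and each map $q_\theta$ takes at most $N_0$ values.

The next lemma compares $X$ and a discrete law through a third vector that is a martingale extension of both. This device is the easy direction of the duality theorem of Bołbotowski and Bouchitté [14]. We obtain the third vector by averaging independent quantizers.

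**Lemma 4.** *Let $Y$ be a random quantizer of size $N_0$, and let $L\ge1$ be an integer. There is a rule with at most $LN_0$ nodes and nonnegative weights such that every $C^2$ function $f$ with $\|\nabla^2f\|\le1$ satisfies*
$$\Big|\mathbb Ef(X)-\sum_j\omega_jf(z_j)\Big|\le\tfrac12\big(1+\tfrac1L\big)\mathcal J(Y).$$

*Proof.* Take independent copies $\Theta_1,\dots,\Theta_L$ and an independent uniform index $I\in\{1,\dots,L\}$. Put
$$Y_l=q_{\Theta_l}(X),\qquad \tilde Y=\frac1L\sum_lY_l,\qquad Z=X+\tfrac12(Y_I-\tilde Y).$$
Given $X$, the vectors $Y_l-\bar Y$ are independent and centered. With $v=\mathbb E|Y-\bar Y|^2$, this gives
$$\mathbb E|Z-X|^2=\tfrac v4\big(1-\tfrac1L\big),\qquad \mathbb E|Z-Y_I|^2=\mathbb E|X-\bar Y|^2+\tfrac v4\big(1+\tfrac3L\big).$$
The sum is at most $(1+1/L)\mathcal J(Y)$. Fix values of $\Theta_1,\dots,\Theta_L$ for which the conditional sum obeys the same bound, and work under this conditioning.

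The vector $W=\mathbb E[Z\mid Y_I]$ takes at most $LN_0$ values, and
$$\mathbb E[Z\mid X]=X,\qquad \mathbb E[Z\mid W]=W,\qquad \mathbb E|Z-W|^2\le\mathbb E|Z-Y_I|^2.$$
Expand $f(Z)$ around $X$ and around $W$. Both linear terms have mean zero, so
$$|\mathbb Ef(X)-\mathbb Ef(W)|\le\tfrac12\mathbb E|Z-X|^2+\tfrac12\mathbb E|Z-W|^2.$$
The law of $W$ is the required rule. ∎

To find a good quantizer, we simulate the Gaussian channel that gives equality in the coordinate bounds of Lemma 2. Rejection sampling from a shared codebook is a standard way to do this; see [15]. Below, $c_0,c_1,c_2,c_*$ denote absolute constants.

**Lemma 5.** *Let $t_i\ge0$, $t=\sum_it_i$ and $D=\sum_is_id(t_i)$. Let $\kappa\ge1$ be at least the number of positive $t_i$, and put $\Gamma=\exp(t+5\kappa\psi(\kappa))$. There is a random quantizer $Y$ of size at most $10\kappa^2\Gamma$ with*
$$\sqrt{\mathcal J(Y)}\le(1+c_1\kappa^{-1/2})\sqrt D .$$

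*Proof.* **Step 1: the ideal channel.** Let $\rho_i=1-e^{-2t_i}$, and let $G_i$ be standard normal variables independent of each other and of $X$. Define
$$U_i=\sqrt{\rho_i/s_i}\,X_i+\sqrt{1-\rho_i}\,G_i,\qquad Y^*=HU,\qquad H=\operatorname{diag}\Big(\frac{2\sqrt{\rho_is_i}}{1+\rho_i}\Big).$$
Then $U$ is standard normal. Coordinate $i$ contributes
$$s_i\frac{(1-\rho_i)^2+2\rho_i(1-\rho_i)}{(1+\rho_i)^2}=s_id(t_i)$$
to (8), so $\mathcal J(Y^*)=D$. The vector $X-Y^*$ is centered Gaussian with $\mathbb E|X-Y^*|^2\le2D$. Hence $\mathbb E|X-Y^*|^4\le12D^2$.

Let $\Lambda(x,u)$ be the density of $U$ given $X=x$ relative to the standard normal law. Then
$$\ln\Lambda(X,U)=t+\tfrac12\sum_i(U_i-G_i)(U_i+G_i).$$
The two factors in each summand are independent centered Gaussians whose variances have product $4\rho_i$. For $0\le a\le\frac12$, it follows that
$$\mathbb Ee^{a(\ln\Lambda-t)}=\prod_i(1-a^2\rho_i)^{-1/2}\le e^{\kappa a^2}.$$
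Markov's inequality with $a=\psi(\kappa)/2$ gives
$$\mathbb P[\Lambda(X,U)>\Gamma]\le(e\kappa)^{-2}. \tag{11}$$

**Step 2: a fallback quantizer.** Cut $(-\pi/2,\pi/2)$ into $j$ equal intervals and map them to $\mathbb R$ by the tangent. Send each resulting cell to the point of least modulus in its closure. By the mean value theorem, the error at $x$ is at most $\pi(1+x^2)/j$.

Apply this to $X_i/\sqrt{s_i}$ with $j=\lfloor e^{t_i}\rfloor\ge e^{t_i}/2$, and rescale. The product map $q^0$ takes at most $e^t$ values. By Minkowski's inequality,
$$\|X-q^0(X)\|_4^2\le c_0\sum_is_ie^{-2t_i}\le2c_0D .$$

**Step 3: rejection sampling.** Put $n_0=\lceil(e\kappa)^2\Gamma\rceil$. Let $\Theta$ consist of standard normal vectors $U^{(1)},\dots,U^{(n_0)}$ and uniform variables $V_0,\dots,V_{n_0}$ on $[0,1]$, all independent. Write $a(x)=\mathbb P[\Lambda(X,U)\le\Gamma\mid X=x]$.

If $V_0\le a(x)$ and some $j\ge1$ satisfies $\Gamma V_j\le\Lambda(x,U^{(j)})\le\Gamma$, let $q_\Theta(x)=HU^{(j)}$ for the first such $j$. Otherwise declare failure and let $q_\Theta(x)=q^0(x)$. The size is at most $n_0+e^t\le10\kappa^2\Gamma$.

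Each trial succeeds with probability $a(x)/\Gamma$. Given $X=x$, the accepted vector therefore has the sub-probability law
$$\big[1-(1-a(x)/\Gamma)^{n_0}\big]\,\mathbb P[U\in\cdot\,,\ \Lambda\le\Gamma\mid X=x].$$
This is dominated by the conditional law of $U$. On the failure event $E$, draw $U$ from the normalized remainder. This couples $Y=q_\Theta(X)$ with the ideal pair $(X,Y^*)$ so that $Y=Y^*$ outside $E$. By (11),
$$\mathbb P(E)\le\mathbb E\big[1-a(X)+a(X)e^{-n_0a(X)/\Gamma}\big]\le(e\kappa)^{-2}+\Gamma/n_0\le\kappa^{-2}.$$

By (8), $\sqrt{\mathcal J(Y)}$ is a norm of $Y-X$, and this norm is dominated by the $L^2$ norm. The triangle and Hölder inequalities give
$$\sqrt{\mathcal J(Y)}\le\sqrt D+\mathbb P(E)^{1/4}\big(\|q^0(X)-X\|_4+\|X-Y^*\|_4\big).$$
The fourth-moment bounds in Steps 1 and 2 finish the proof. ∎

The last lemma evaluates (7) and controls the cost of the extra nodes used in Lemma 5.

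**Lemma 6.** *For $0<\mu\le4s_1$, define $t_i(\mu)$, $t(\mu)$ and $\kappa(\mu)$ by*
$$d(t_i(\mu))=\min\Big\{1,\frac{\sqrt{1+2\mu/s_i}-1}2\Big\},\qquad t(\mu)=\sum_it_i(\mu),\qquad\kappa(\mu)=\sum_i\min\Big\{1,\frac{4s_i}\mu\Big\}.$$
*The $t_i(\mu)$ attain $D_\Sigma(t(\mu))$, at most $\kappa(\mu)$ of them are positive, and $\kappa(\mu)\ge r$. For all $\Delta\ge0$,*
$$D_\Sigma(t(\mu)+\Delta)\ge e^{-4\Delta/\kappa(\mu)}D_\Sigma(t(\mu)). \tag{12}$$

*Proof.* We have $-d'=2d(1+d)$, so $d$ is convex and $t_i(\mu)$ minimizes $s_id(\tau)+\mu\tau$ over $\tau\ge0$. Hence these values are optimal in (7), and $-\mu$ is a subgradient of the convex function $D_\Sigma$ at $t(\mu)$.

As $\mu$ decreases from $4s_1$ to $0$, $t(\mu)$ increases continuously from $0$ to $\infty$, while $\kappa(\mu)$ starts at $r$ and does not decrease. A positive $t_i(\mu)$ requires $4s_i>\mu$, and then index $i$ contributes one to $\kappa(\mu)$.

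For such $i$, we have $\mu=2s_id(t_i)(1+d(t_i))\le4s_id(t_i)$. For the other indices, $d(t_i)=1$. Thus $D_\Sigma(t(\mu))\ge\mu\kappa(\mu)/4$. It follows that $(\ln D_\Sigma)'\ge-4/\kappa(\mu)$ almost everywhere on $[t(\mu),\infty)$. Integration gives (12). ∎

We can now answer the first part of Problem 1.

**Theorem 1.** *For every covariance $\Sigma\ne0$ and every $N\ge1$,*
$$\frac\lambda2D_\Sigma(\ln N)\ \le\ m_N(\Sigma)\ \le\ \frac\lambda2D_\Sigma(\ln N)\Big(1+c_*\sqrt{\frac{\ln(er)}r}\Big). \tag{13}$$
*The upper bound is a valid margin for a rule with nonnegative weights that depends only on $\Sigma$ and $N$. If the $p$ positive eigenvalues of $\Sigma$ are equal, then $r=p$ and*
$$D_\Sigma(\ln N)=\frac{\operatorname{tr}\Sigma}{2N^{2/p}-1}. \tag{14}$$

*Proof.* The lower bound is Proposition 1 applied to the right side of (5). Formula (14) follows from the convexity of $d$.

For the upper bound, suppose first that $\ln N\le8r\psi(r)$. The single node $0$ has valid margin $\frac\lambda2D_\Sigma(0)$. By (12) with $\mu=4s_1$, this is at most $\frac\lambda2e^{32\psi(r)}D_\Sigma(\ln N)$.

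Otherwise, continuity provides $\mu$ such that $t+8\kappa\psi(\kappa)=\ln N$, where $t=t(\mu)$ and $\kappa=\kappa(\mu)$. Apply Lemma 5 to the $t_i(\mu)$, and then Lemma 4 with $L=\lceil\kappa\rceil$. The number of nodes is at most
$$20\kappa^3\Gamma\le(e\kappa)^3\Gamma\le e^{t+8\kappa\psi(\kappa)}=N .$$
Taking $f=h(\bar x+\cdot)/\lambda$ on the range of $\Sigma$ gives the valid margin
$$\tfrac\lambda2(1+c_2\kappa^{-1/2})D_\Sigma(t)\le\tfrac\lambda2(1+c_2\psi(r))\,e^{32\psi(r)}D_\Sigma(\ln N),$$
where we used (12) and $\kappa\ge r$. Since $\psi(r)\le1$, both cases imply (13). ∎

**Remark 1.** The error bound for this rule is two-sided. The resulting lower estimate therefore undershoots the expectation by at most $\lambda D_\Sigma(\ln N)(1+c_*\psi(r))$. By Proposition 1, adaptivity, derivatives and nonlinear processing improve this worst-case gap by at most the factor $1+c_*\psi(r)$.

### C. Output-Feedback Safety Guarantee

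A failure of (5) at one point need not make the closed loop unsafe, and the function in Lemma 3 depends on the nodes. We now construct a single barrier that defeats all rules at once, because the optimization in (6) finds inputs at which the current rule is misled.

**Theorem 2.** *Let Assumption 1 hold and let $N\ge1$.*

*(i) Take any system (1), any $h\in\mathcal H_\lambda$ and admissible parameters. At time $k$, use the rule and upper margin of Theorem 1 for $\Sigma_k$, or the node $0$ and margin $0$ if $\Sigma_k=0$. If the inputs satisfy the constraint in (6) almost surely, then $P_e\le\mathcal B$.*

*(ii) Let $\Sigma\succ0$ be $p\times p$, and put $\underline m=\frac\lambda2D_\Sigma(\ln N)$. Let $0\le m<\underline m$ and $0<\varepsilon<1$. There exist a time-invariant system with $2p+1$ states, one input and $\Sigma_k=\operatorname{diag}(\Sigma,0)$, a barrier $h\in\mathcal H_\lambda$, a constant nominal input, and admissible parameters with the following property. For every sequence of $N$-point rules whose $k$-th member is $\mathcal F_k$-measurable, the filter (6) with $m_k=m$ is feasible at every state, and*
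$$\mathcal B\le m/\underline m+\varepsilon,\qquad P_e\ge1-\varepsilon .$$

*Proof.* For (i), $\xi_k$ is independent of $\mathcal F_k$. Thus (5) and (6) give (3), and Lemma 1 applies.

For (ii), rescale so that $\lambda=1$. Fix $\eta\in(0,1)$ with $m/((1-\eta)^3\underline m)<m/\underline m+\varepsilon$.

**Step 1: the system.** Let $x=(a,b,\theta)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$ and
$$a_{k+1}=b_k,\qquad b_{k+1}=w_k,\qquad\theta_{k+1}=u_k,\qquad y_k=b_k+v_k .$$
Take $a_0=0$ and $\theta_0=0$, and let $b_0,w_k,v_k$ be independent $\mathcal N(0,2\Sigma)$ vectors. The predictor is $\hat x_0=0$, $\hat x_{k+1}=(y_k/2,0,u_k)$. Hence $A\hat x_k+Bu=(0,0,u)$ and $\Sigma_k=\operatorname{diag}(\Sigma,0)$.

**Step 2: one function for all rules.** Let $\Omega=\mathbb R^p\cup\{\infty\}$ be the one-point compactification. For each tuple in $\Omega^N$, apply Lemma 3 to its finite entries. The tuples that avoid the compact support of the resulting function form an open neighborhood of the given tuple.

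By compactness, finitely many such functions $g_1,\dots,g_J$ suffice: every set of $N$ nodes lies in the zero set of one of them. Extend $g_j$ periodically to $j\in\mathbb Z$. Choose a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_j\chi(\cdot-j)=1$, and set
$$G(a,\theta)=(1-\eta)\sum_{j\in\mathbb Z}\chi(\theta/\ell-j)\,g_j(a).$$
The $a$-block of its Hessian has norm at most $1-\eta$, and the other blocks are $O(1/\ell)$. Fix $\ell$ so that $\|\nabla^2G\|\le1-\eta/2$. With $\tau=J\ell$ and $\mu_0=(1-\eta)^2\underline m$, we have:

- (a) $0\le G\le\bar G$ for a finite constant $\bar G$.
- (b) $\mathbb E\,G(X,\theta)\ge\mu_0$ for every $\theta$.
- (c) For any $N$ nodes, every closed interval of length $\tau$ contains a $\theta$ with $G(z_j,\theta)=0$ for all $j$.

**Step 3: the parameters.** All asymptotics below are for $T\to\infty$ and are uniform over the rules. Set
$$M=(1-\eta)\mu_0T,\qquad \hat u=T^2,\qquad \zeta=2M/\hat u^2,\qquad \alpha=1-T^{-2},\qquad\gamma=T^{1/4},$$
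$$V(x)=G(a,\theta)+\zeta\theta^2,\qquad h=M-V .$$
Choose $\delta$ so that $\beta=m+\zeta\tau^2$. Since $\zeta=O(T^{-3})$, we have $h\in\mathcal H_1$ for large $T$.

The estimation errors are Gaussian with bounded covariance, so a union bound allows $\sigma=o(1)$. At a zero of $h$ we have $\zeta\theta^2\le M$. Hence
$$0\le h_\gamma\le\bar G+2\gamma\sqrt{\zeta M}=O(1).$$
Thus $\hat M=M-O(1)$ and $\nu=V(0)/\hat M=o(1)$. The parameters are admissible for large $T$, and (4) gives
$$\mathcal B\le\frac m{(1-\eta)^3\underline m}+o(1).$$

**Step 4: the filter.** Since the weights sum to one, the constraint in (6) reads
$$\zeta u^2+\sum_j\omega_jG(z_j,u)\le\alpha V(\hat x_k)+\zeta\tau^2 .$$
Put $\bar u=\min\{\hat u,\sqrt{\alpha V(\hat x_k)/\zeta+\tau^2}\}$, which is at least $\tau$ for large $T$. By (c), some $u'\in[\bar u-\tau,\bar u]$ is feasible. The feasible set is closed, so a minimizer exists. Because $0\le u'\le\hat u$, every minimizer satisfies $u_k\ge u'$. Therefore
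$$\zeta\theta_{k+1}^2\ge\min\{2M,\alpha V(\hat x_k)\}-2\zeta\hat u\tau . \tag{15}$$

**Step 5: exit of the true state.** Write $G_k=G(\hat a_k,\theta_k)$. Suppose that $h(x_k)\ge0$ for all $k\le T$. Then $\zeta\theta_k^2\le M$, and so $V(\hat x_k)\le M+\bar G\le2M$. Both $2M(1-\alpha)$ and $2\zeta\hat u\tau$ are $O(1/T)$, so (15) gives
$$\zeta\theta_{k+1}^2\ge\zeta\theta_k^2+G_k-O(1/T).$$
Summing, we find that safety forces
$$\sum_{k=1}^{T-1}G_k\le(1-\eta)\mu_0T+O(1). \tag{16}$$

On the other hand, $G_k=G(y_{k-1}/2,u_{k-1})$. The input $u_{k-1}$ is $\mathcal F_{k-1}$-measurable, while $y_{k-1}/2\sim\mathcal N(0,\Sigma)$ is independent of $\mathcal F_{k-1}$. By (b), $\mathbb E[G_k\mid\mathcal F_{k-1}]\ge\mu_0$. The differences $G_k-\mathbb E[G_k\mid\mathcal F_{k-1}]$ are orthogonal and bounded by $\bar G$. Chebyshev's inequality shows that (16) has probability $O(1/T)$. Hence $P_e\to1$, and a sufficiently large $T$ proves (ii). ∎

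**Remark 2.** Part (ii) includes sample-average constraints with fresh samples at each step. With $m=0$ and any sample size $N$, the formula of Lemma 1 reports risk at most $\varepsilon$ on a system whose true risk is at least $1-\varepsilon$. The statement concerns global minimizers of (6). It does not cover filters that choose an input first and then test it on independent samples.

**Remark 3.** The lower bound on the margin depends on the removal of concavity in [1]. For concave barriers, an Edmundson–Madansky construction [16] makes the margin arbitrarily small with $2p$ nodes.

To see this, take $\bar x=0$ and let $X'$ be the projection of $X$ onto a centered cross-polytope. Use its vertices as nodes. Write $X'$ measurably as a convex combination of them, and use the mean coefficients as weights. Concavity gives $\mathbb Eh(X')\ge\sum_j\omega_jh(z_j)$. By symmetry $\mathbb E(X-X')=0$, so Taylor's theorem gives
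$$\mathbb Eh(X)\ge\mathbb Eh(X')-\lambda\,\mathbb E\big[|X'|\,|X-X'|+\tfrac12|X-X'|^2\big].$$
The last term tends to zero as the polytope grows. The conservatism then lies in the spread of the nodes.

## IV. Comparison with Standard Rules

The comparisons below are analytical; no simulation is used.

### A. Number of Evaluations

Suppose the margin is to be a fraction $\epsilon\in(0,1)$ of the Jensen margin. For general $\Sigma$, (12) with $\mu=4s_1$ gives $D_\Sigma(\ln N)\ge\operatorname{tr}\Sigma\,N^{-4/r}$. Hence $N\ge\epsilon^{-r/4}$ is necessary. In particular, $e^{o(r)}$ evaluations save only a vanishing fraction of the margin in [1].

In the isotropic case, (13) and (14) show that
$$N\ge\Big(\frac{1+\epsilon}{2\epsilon}\Big)^{p/2}$$
is necessary for every $p$. For fixed $\epsilon$, this many evaluations suffice up to a factor $e^{o(p)}$.

A centroidal rule is the law of $W=\mathbb E[X\mid q(X)]$, where $q$ takes $N$ values. Testing it on $h=-\frac\lambda2|x|^2$ and applying Shannon's bound shows that it needs a margin of at least
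$$\tfrac\lambda2\mathbb E|X-W|^2\ge\tfrac\lambda2\operatorname{tr}\Sigma\,N^{-2/p}.$$
Such rules therefore need $N\ge\epsilon^{-p/2}$. Table I compares the exponential bases.

**Table I.** Values of $N^{1/p}$ for isotropic $\Sigma$ as $p\to\infty$.

| $\epsilon$ | Lower bound from [10], [11] | Exact value (Theorem 1) | Needed by centroidal rules |
|---|---|---|---|
| 0.9 | 1 | 1.027 | 1.054 |
| 0.5 | 1 | 1.225 | 1.414 |
| 0.1 | 2.236 | 2.345 | 3.162 |

### B. Sigma Points and Single-Output Systems

Let $\Sigma=sI_p$. The cubature rule of [17] gives equal weights to the nodes $\pm\sqrt{ps}\,e_i$. Let $\mathcal K$ be their convex hull, and consider
$$h(x)=\lambda\big(\tfrac12|x|^2-\operatorname{dist}(x,\mathcal K)^2\big).$$
This function is bounded above. Its gradient is $\lambda$ times the reflection through $\mathcal K$, so it is $\lambda$-Lipschitz. Symmetric mollifications of $h$ therefore lie in $\mathcal H_\lambda$ and converge to it uniformly.

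The rule integrates $|x|^2$ exactly, so its margin is at least
$$\lambda\,\mathbb E\operatorname{dist}(X,\mathcal K)^2\ge\lambda\big(ps-2\sqrt{ps}\;\mathbb E\max_i|X_i|\big)\ge\lambda\operatorname{tr}\Sigma\,\Big(1-\sqrt{8\ln(2p)/p}\Big).$$
For large $p$, these $2p$ evaluations require nearly twice the margin of the single evaluation in [1].

Finally, the rank of $\Sigma_k$ is at most the number of outputs. For single-output systems, such as those simulated in [1], a few evaluations already help. The centroidal rule with nodes $\pm\sqrt{2s/\pi}$ has valid margin $\frac{\lambda s}2(1-2/\pi)$, about 36% of the Jensen margin. At such small ranks, Theorem 1 determines the optimum only up to a constant.

## V. Conclusion

We bounded the least margin of an $N$-point barrier condition for linear Gaussian systems and the bounded-Hessian barriers of [1]. The water-filling formula (7) is a lower bound for every covariance, and it is asymptotically attained as the effective rank grows. Below it, the closed-loop guarantee can fail for all rules chosen before the input. The matching rules come from a random construction, and the constant $c_*$ has not been optimized. Explicit rules and sharp constants at small rank are not obtained here.
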